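# An Optimal Bias-Variance-Covariance Decomposition for General Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of generative models are commonly judged by the log score or the Fréchet inception distance (FID). The bias-variance-covariance decomposition of Gruber and Buettner covers neither, because it requires a kernel score. We extend it to every loss whose risk is finite and continuous at the mean prediction. The variance and covariance terms acquire a common factor between 1 and a constant $\kappa\in[1,\infty]$, which equals 1 for kernel scores. We prove that this constant is optimal for each individual loss: no formula based on the joint laws of pairs of members, however nonlinear, has a smaller factor at all ensemble sizes. For squared norms, this holds at every fixed size $n\ge3$, even for formulas that use the joint law of $n-1$ members. For convex risks, an approximate $1/n$ law for independent members already forces the decomposition for all dependent ensembles. Finally, we determine $\kappa$ for the log score under bounded likelihood ratios or logits, and we give a dimension-free decomposition of the FID whose constant is exact when the feature means agree.

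## 1. Introduction

Averaging several models is a standard way to improve a prediction. The members of such an ensemble often share data, an initialization or a training run, so the gain depends on how they are coupled. For the squared error, Ueda and Nakano (1996) showed that the coupling enters only through a covariance. Gruber and Buettner (2024) extended this result to kernel scores, which made it available for generative models.

For other losses, two ensembles can agree on every pair of members and still have different errors. An extension must therefore be approximate, and the question is how accurate it can be. We answer this question loss by loss. Our **contributions** are as follows.

- We give a decomposition for general losses and prove that its accuracy is the best that pairwise information allows (Section 3). We also show that independent ensembles suffice to certify it.
- We prove optimality at every fixed ensemble size $n\geq 3$ for two classes of losses, and a dimension-free three-member bound for all smooth losses (Section 4).
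- We obtain explicit kernels and constants for the log score and the FID (Section 5).

## 2. Background

We recall the theorem to be improved and the work closest to ours.

### 2.1 Kernel Scores

For a positive semi-definite (p.s.d.) kernel $k$, write $\langle P|k|Q\rangle=\iint k\,dP\,dQ$ and $\|P\|_k^2=\langle P|k|P\rangle$. The kernel score is $S_k(P,y)=\|P\|_k^2-2\langle P|k|\delta_y\rangle$. For random distributions $P,P'$, Gruber and Buettner (2024) define
$$\operatorname{Cov}_k(P,P')=\mathbb E\langle P-\mathbb EP\,|k|\,P'-\mathbb EP'\rangle,\qquad \operatorname{Var}_k(P)=\operatorname{Cov}_k(P,P).$$
Let $P_1,\dots,P_n$ be identically distributed with mean $M$ and equal pairwise covariances, and let $\bar P$ be their average. For an independent target $Y\sim Q$, their Theorem 3.2 states
$$\mathbb E S_k(\bar P,Y)=-\|Q\|_k^2+\|M-Q\|_k^2+\frac1n\operatorname{Var}_k(P_1)+\frac{n-1}n\operatorname{Cov}_k(P_1,P_2).\tag{1}$$
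Krüger (2024) gives a related identity for the gain from pooling under kernel scores.

### 2.2 Decompositions for Other Losses

Bias-variance decompositions exist for Bregman divergences and proper scores (Pfau, 2013; Gruber and Buettner, 2023), and Heskes (2025) characterizes the losses that have one. Wood et al. (2023) add a diversity term, which in general depends on all members jointly. Buschjäger et al. (2020) and Rame et al. (2022) obtain covariance terms from Taylor expansions with an additive remainder. These results do not determine how much of the ensemble error can be recovered from pairs.

### 2.3 Comparison with Quadratic Functions

Liao and Berg (2019) bound a scalar Jensen gap by multiples of the variance, by placing the function between two parabolas. The elementary direction of our main theorem uses the same idea.

For the converse we draw on the duality of moment problems (Isii, 1962) and on the separation arguments that characterize Hilbertian norms (Lindenstrauss and Pełczyński, 1968). In our setting the loss need not be convex or homogeneous. Moreover, the competing ensembles must share their entire pair laws, and their members must remain admissible predictions.

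## 3. An Optimal Bias-Variance-Covariance Decomposition

This section contains the main result. Proofs are deferred to Appendix B.

Let the predictions form a convex subset $\mathcal C$ of a real vector space. They may be distributions, logits or feature moments. Let $R:\mathcal C\to\mathbb R$ be a risk, such as $R(P)=\mathbb E S(P,Y)$ for a score $S$, or a distance to the target. We write $R^*$ for the irreducible error, which is $\mathbb ES(Q,Y)$ for a proper score and $0$ for a distance.

Fix a mean prediction $M\in\mathcal C$. An **ensemble** consists of $n\ge2$ finitely valued random elements $P_1,\dots,P_n$ of $\mathcal C$, with any joint law such that $\mathbb E\bar P=M$. Its **variance term** is
$$V=\mathbb ER(\bar P)-R(M).$$
Every value $P$ of a member satisfies $M-\varepsilon(P-M)\in\mathcal C$ for some $\varepsilon>0$. We therefore discard the points of $\mathcal C$ that lack this property, and put $\mathcal Z=\operatorname{span}(\mathcal C-M)$.

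Throughout, we assume that $R$ is continuous at $M$ within each finite-dimensional affine subspace. This is automatic for convex $R$.

A **kernel form** is a p.s.d. symmetric bilinear form $\langle\cdot|k|\cdot\rangle$ on $\mathcal Z$. Every p.s.d. kernel with finite integrals gives one. On a finite-dimensional family of distributions, every kernel form arises in this way. We use the notation of Section 2.1 for kernel forms and set
$$\overline{\operatorname{Var}}_k=\frac1n\sum_i\operatorname{Var}_k(P_i),\qquad \overline{\operatorname{Cov}}_k=\frac1{n(n-1)}\sum_{i\ne j}\operatorname{Cov}_k(P_i,P_j).$$

**Definition 3.1.** The **kernel distortion** $\kappa$ is the infimum of all $\lambda\ge1$ for which some linear functional $\ell$ and kernel form $k$ satisfy
$$\|z\|_k^2\le R(M+z)-R(M)-\ell(z)\le\lambda\|z\|_k^2\qquad\text{for all }z\in\mathcal C-M.\tag{2}$$
The **ambiguity** $\Lambda_{n,r}$ is the infimum of all $\lambda\ge1$ for which some nonnegative function $\Phi$ of the law of $(P_1,\dots,P_r)$ satisfies $\Phi\le V\le\lambda\Phi$ for every exchangeable ensemble of size $n$. We write $\Lambda_n=\Lambda_{n,2}$ and use $\inf\emptyset=\infty$.

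The function $\Phi$ is arbitrary and may depend on $n$, $R$ and $M$. In particular, it may combine the covariances of all kernels with any other pairwise measure of diversity.

**Theorem 3.2.**

*(a) If $\kappa<\infty$, there is one kernel form $k$ such that every ensemble of every size satisfies*
$$\underbrace{\mathbb ER(\bar P)}_{\text{Generalization error}}=\underbrace{R^*}_{\text{Noise}}+\underbrace{R(M)-R^*}_{\text{Bias}}+\theta\Big(\underbrace{\tfrac1n\overline{\operatorname{Var}}_k}_{\text{Variance}}+\underbrace{\tfrac{n-1}n\overline{\operatorname{Cov}}_k}_{\text{Covariance}}\Big)\tag{3}$$
*for some $\theta\in[1,\kappa]$.*

*(b) The constant $\kappa$ is optimal among all pairwise formulas. Whether or not it is finite,*
$$\sup_n\Lambda_n=\lim_{n\to\infty}\Lambda_n=\kappa.$$

Passing from (2) to (3) is elementary, and the substance of the theorem is part (b). Suppose that any pairwise formula determines $V$ within a factor $\lambda$ for infinitely many ensemble sizes. Then the variance and covariance of a single kernel form do so for all sizes, with the same $\lambda$.

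The restriction to exchangeable, finitely valued members makes (b) stronger. The passage from (2) to (3) also applies to arbitrary random members, provided (2) holds on their range and the expectations are finite and commute with $\ell$ and $k$.

**Example 3.3.** A kernel score satisfies $R(M+z)-R(M)=2\langle M-Q|k|z\rangle+\|z\|_k^2$ on its whole domain. Hence $\kappa=\theta=1$, and (3) recovers (1).

**Example 3.4.** Let $R(p)=-\log p$ on $[\frac14,\frac34]$, with $M=\frac12$. Draw three members uniformly from $\{\frac14,\frac34\}^3$, conditioned on the number of values $\frac34$ being even. Alternatively, condition on this number being odd. Both ensembles are pairwise independent with the same marginals, but their variance terms are approximately $0.0577$ and $0.0354$. Thus $\Lambda_3>1.6$. Theorem 3.2 gives the exact limit
$$\lim_n\Lambda_n=\frac{\log2-1/2}{1/2-\log(3/2)}\approx2.04.$$

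**Certification by independent members.** For identically distributed independent members, (3) shows that averaging divides the variance term by $n$, up to a factor in $[1/\kappa,\kappa]$. This property in turn implies the full decomposition.

**Theorem 3.5.** *Let $R$ be convex and $0<c_-\le c_+<\infty$. Suppose that every ensemble with i.i.d. members satisfies*
$$\frac{c_-}n\big(\mathbb ER(P_1)-R(M)\big)\le V\le\frac{c_+}n\big(\mathbb ER(P_1)-R(M)\big).$$
*Then $\kappa\le c_+/c_-$. Consequently, (3) holds with $\theta\in[1,c_+/c_-]$ under arbitrary dependence.*

For squared norms, this is a form of the theorem of Kwapień (1972), whose central limit argument we adapt.

## 4. Ensembles of Fixed Size

The lower bound in Theorem 3.2 uses large ensembles. For two classes of losses, it is reached at every size from three onwards. Knowing the joint law of all members but one then gives no improvement.

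**Theorem 4.1.** *Let $n\ge3$, and assume one of the following.*

*(i) $\mathcal C=M+\mathcal Z$, and either $n=3$ or $R(M+tz)=o(t^3)$ as $t\to\infty$ for each $z\in\mathcal Z$.*

*(ii) $R(P)=R(M)+\|P-M\|_*^2$ for a seminorm $\|\cdot\|_*$ on $\mathcal Z$.*

*Then $\Lambda_{n,n-1}=\Lambda_n=\kappa$.*

**Example 4.2.** Let $R(P)=\|P-Q\|_1^2$ for distributions on an even number $K$ of outcomes, and let $M=Q$ have full support. On vectors with sum zero,
$$2\|z\|_2^2\le\|z\|_1^2\le K\|z\|_2^2,$$
and both bounds are attained. Any $\ell$ in (2) is zero, so (2) extends to $\mathcal Z$ by homogeneity. Averaging its form over coordinate permutations gives a multiple of $\|z\|_2^2$. Hence $\Lambda_{n,n-1}=\kappa=K/2$ for all $n\ge3$, although $R$ is exactly quadratic on each line through $M$.

For a general smooth loss, three members control the distortion on a smaller domain, independently of the dimension.

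**Proposition 4.3.** *Suppose that, for each $z\in\mathcal Z$,*
$$R(M+tz)=R(M)+t\ell(z)+t^2H(z)+o(t^2)\qquad(t\to0),$$
*where $\ell$ is linear and $H$ is a quadratic form. Then the kernel distortion of $R$ on $\mathcal C'=\{P\in\mathcal C:3M-2P\in\mathcal C\}$ is at most $\Lambda_3^2$, where $\Lambda_3$ is taken on $\mathcal C$.*

## 5. Applications

We now compute the constants for common losses. By Theorem 3.2, each lower bound on $\kappa$ applies to all pairwise formulas.

### 5.1 Log Score

We treat mixtures and logit averages. Let $\psi(u)=(u-1-\log u)/(u-1)^2$, with $\psi(1)=\frac12$.

**Proposition 5.1.** *Let $P_0$ be a non-atomic distribution with $\mathrm{KL}(Q\|P_0)<\infty$. Consider the log score, with densities taken relative to $P_0$.*

*(a) Let $M=P_0$ and $\mathcal C=\{P:a\le dP/dP_0\le b\}$, where $0<a<1<b<\infty$. Then*
$$\kappa=\frac{\psi(a)}{\psi(b)},\qquad\text{attained by}\quad\|P-M\|_k^2=\psi(b)\int\Big(\frac{dP}{dP_0}-1\Big)^2dQ.$$

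*(b) Let $\mathcal C$ consist of the measurable logits $z$ with $\sup z-\inf z\le B$, where $0<B<\infty$. Let $z$ represent the distribution proportional to $e^z\,dP_0$, and let $M=0$. Then*
$$\kappa=\frac{e^B-1-B}{e^{-B}-1+B},\qquad\text{attained by}\quad\|z\|_k^2=\frac{e^{-B}-1+B}{B^2}\operatorname{Var}_{P_0}(z).$$

The upper bounds are the inequalities of Liao and Berg (2019) and the self-concordance argument of Bach (2010). They also hold when $P_0$ has atoms. What we add is that no pairwise formula improves them.

The form in (b) does not depend on the target. Without a bound on the logits, the risk grows at most linearly and is not affine, so $\kappa=\infty$. By Theorem 4.1, for every $n\geq3$ even the joint law of $n-1$ members then fails to determine $V$ within any finite factor.

### 5.2 Fréchet Inception Distance

For features in $\mathbb R^d$ with mean $m_P$ and covariance $\Sigma_P$, the FID (Heusel et al., 2017) is
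$$R(P)=|m_P-m_Q|^2+\operatorname{tr}\Sigma_P+\operatorname{tr}\Sigma_Q-2\operatorname{tr}\big(\Sigma_Q^{1/2}\Sigma_P\Sigma_Q^{1/2}\big)^{1/2}.$$
We identify a prediction with its moments $(m_P,\Sigma_P+m_Pm_P^\top)$, which mixing averages. Assume $\Sigma_M,\Sigma_Q\succ0$, and shift the features so that $m_M=0$. For $0\le a<1<b<\infty$ and $\rho\ge0$, let $\mathcal C$ be the convex set given by
$$m_P^\top\Sigma_M^{-1}m_P\le\rho^2,\qquad\Sigma_P\succeq a\Sigma_M,\qquad\Sigma_P+m_Pm_P^\top\preceq b\Sigma_M.$$
Let $A=\Sigma_Q^{1/2}\Sigma_M\Sigma_Q^{1/2}$ have eigenvalues $\sigma_i^2$, with $\sigma_i>0$. Let $\xi(x)$ be the coordinate vector of $\Sigma_Q^{1/2}x$ in an orthonormal eigenbasis of $A$.

**Theorem 5.2.** *In every dimension and for every such target,*
$$\Big(\frac{1+\sqrt b}{1+\sqrt a}\Big)^2\le\kappa\le e^\rho\Big(\frac{1+\sqrt b}{1+\sqrt a}\Big)^2.$$
*The upper bound is achieved by the p.s.d. polynomial kernel*
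$$k(x,y)=\frac{4e^{-\rho/2}}{(1+\sqrt b)^2}\left[\sum_i\frac{\xi_i(x)\xi_i(y)}{\sigma_i}+\sum_{i,j}\frac{\xi_i(x)\xi_j(x)\xi_i(y)\xi_j(y)}{2\sigma_i\sigma_j(\sigma_i+\sigma_j)}\right].$$

For instance, if the feature means agree and the covariances lie between $\frac12\Sigma_M$ and $2\Sigma_M$, the optimal factor is exactly 2. The case $a=0$ allows members that have collapsed completely. Once $k$ is fixed, its variance and covariance can be estimated from generated samples with the estimators of Gruber and Buettner (2024).

## 6. Limitations

The kernel form depends on $M$ and may depend on the target. We do not analyze the error from estimating it, and in general its existence proof is not constructive. Optimality refers to the worst case over ensembles. Outside Theorem 4.1, we determine the limit of $\Lambda_n$ but not its value at each $n$. The FID constant is determined exactly only for $\rho=0$.

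## 7. Conclusion

The decomposition for kernel scores is the case $\kappa=1$ of a result for general losses. Uniformly over ensemble sizes, the variance and covariance of one kernel form determine the variance term as accurately as any pairwise information can. For the log score and the FID, this gives explicit decompositions with dimension-free constants on the domains considered.

## References

- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4.
- Buschjäger, S., Pfahler, L., and Morik, K. (2020). Generalized negative correlation learning for deep ensembling. arXiv:2011.02952.
- Gruber, S. G., and Buettner, F. (2023). Uncertainty estimates of predictions via a general bias-variance decomposition. *AISTATS*.
- Gruber, S. G., and Buettner, F. (2024). A bias-variance-covariance decomposition of kernel scores for generative models. *ICML*. arXiv:2310.05833.
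- Heinävaara, O. (2023). Tracial joint spectral measures. arXiv:2310.03227.
- Heskes, T. (2025). Bias-variance decompositions: the exclusive privilege of Bregman divergences. arXiv:2501.18581.
- Heusel, M., Ramsauer, H., Unterthiner, T., Nessler, B., and Hochreiter, S. (2017). GANs trained by a two time-scale update rule converge to a local Nash equilibrium. *NeurIPS*.
- Isii, K. (1962). On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics* 14.
- Krüger, F. (2024). A kernel score perspective on forecast disagreement and the linear pool. arXiv:2412.09430, revised 2026.
- Kwapień, S. (1972). Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Mathematica* 44.
- Liao, J. G., and Berg, A. (2019). Sharpening Jensen's inequality. *The American Statistician* 73.
- Lindenstrauss, J., and Pełczyński, A. (1968). Absolutely summing operators in $\mathcal L_p$-spaces and their applications. *Studia Mathematica* 29.
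- Pfau, D. (2013). A generalized bias-variance decomposition for Bregman divergences. Manuscript.
- Rame, A., Kirchmeyer, M., Rahier, T., Rakotomamonjy, A., Gallinari, P., and Cord, M. (2022). Diverse weight averaging for out-of-distribution generalization. *NeurIPS*.
- Ueda, N., and Nakano, R. (1996). Generalization error of ensemble estimators. *ICNN*.
- Wood, D., Mu, T., Webb, A., Reeve, H., Luján, M., and Brown, G. (2023). A unified theory of diversity in ensemble learning. *JMLR* 24.

## A. Overview

Appendix B proves the results in the order stated. In B.1–B.4, we translate so that $M=0$ and $R(0)=0$. Subtracting a linear functional from $R$ changes neither $V$ nor $\kappa$. By our convention on $\mathcal C$, it contains a neighborhood of $0$ in every finite-dimensional subspace of $\mathcal Z$.

For $1\le\lambda<\infty$, we have $\Lambda_{n,r}\le\lambda$ if and only if
$$0\le V\le\lambda V'\tag{4}$$
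for any two exchangeable ensembles of size $n$ whose first $r$ members have the same joint law. Necessity is immediate. For sufficiency, let $\Phi$ be the infimum of $V$ over the ensembles with the given law.

## B. Missing Proofs

### B.1 Proof of Theorem 3.2

Assume (2). Substitute $z=\bar P$ and take expectations. The linear term vanishes, and bilinearity gives
$$\mathbb E\|\bar P\|_k^2=\frac1{n^2}\sum_{i,j}\operatorname{Cov}_k(P_i,P_j)=\frac1n\overline{\operatorname{Var}}_k+\frac{n-1}n\overline{\operatorname{Cov}}_k.$$
This proves (3) with $\theta\in[1,\lambda]$. It also shows that $\Lambda_n\le\kappa$ for all $n$.

**Claim.** If $\Lambda_n\le\lambda<\infty$ for infinitely many $n$, then (2) holds with this $\lambda$.

The claim gives $\liminf\Lambda_n\ge\kappa$, which proves (b). Applied with $\lambda=\kappa$, it shows that a finite $\kappa$ is attained, which proves (a). In the proof of the claim, $n$ ranges over the sizes with $\Lambda_n\le\lambda$.

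**Step 1: reduction to $R\ge0$.** Applying (4) to ensembles whose members all coincide gives $\mathbb ER(Z)\ge0$ for every centered, finitely valued $Z$ in $\mathcal C$. Define
$$h(z)=\inf\{\mathbb ER(Z):Z\text{ finitely valued in }\mathcal C,\ \mathbb EZ=z\}.$$
Then $h\le R$ and $h(0)=0$. Choose $\varepsilon>0$ with $-\varepsilon z\in\mathcal C$. Mixing any such $Z$ with this point in proportion $\varepsilon:1$ shows that $\varepsilon h(z)+R(-\varepsilon z)\ge0$. So $h$ is finite, and it is convex by mixing.

The directional derivative of $h$ at $0$ is a finite sublinear functional on $\mathcal Z$, bounded above by $h$ on $\mathcal C$. By the Hahn–Banach theorem, it dominates a linear functional $\ell$. We replace $R$ by $R-\ell\ge0$.

**Step 2: ensembles on a finite set.** Fix a nonempty finite set $J\subset\mathcal C$. Let $z_1,\dots,z_s$ list its points, together with a negative multiple in $\mathcal C$ of each point. Put
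$$Lw=\sum_jw_jz_j,\qquad F=R\circ L.$$
Let $\Delta\subset\mathbb R^s$ be the probability simplex, with vertices $e_j$, and let $\Delta_n=\Delta\cap n^{-1}\mathbb Z^s$. By construction, some $w^\circ\in\Delta$ with positive coordinates satisfies $Lw^\circ=0$.

A law $\mu$ on $\Delta_n$ with $\int L\,d\mu=0$ defines an exchangeable ensemble: draw $w\sim\mu$, and arrange $nw_j$ copies of each $z_j$ in uniformly random order. Its variance term is $\int F\,d\mu$. Its first two members have indices $(i,j)$ with probability
$$\int\frac{nw_iw_j-\mathbf 1_{i=j}w_i}{n-1}\,d\mu(w).$$
The pair law therefore depends only on the moments of $\mu$ of degree at most two.

**Step 3: duality.** We show that there are a polynomial $g_n$ of degree at most two on the affine hull of $\Delta$, and a linear functional $\zeta_n$ on $\operatorname{span}J$, such that
$$F(w)/\lambda\le g_n(w)\le F(w)+\zeta_n(Lw)\qquad(w\in\Delta_n).\tag{5}$$
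This is a finite system of linear inequalities in $(g_n,\zeta_n)$. If it were infeasible, Farkas' lemma would give nonnegative measures $\mu,\nu$ on $\Delta_n$ that agree on all polynomials of degree at most two and satisfy
$$\int L\,d\nu=0,\qquad\int F\,d\mu>\lambda\int F\,d\nu.$$
They have the same positive mass, and $\int L\,d\mu=0$ as well. After normalization, Step 2 turns them into two ensembles that contradict (4).

**Step 4: passage to the limit.** At the vertices, (5) gives $\zeta_n(z_j)\ge-R(z_j)$. Since $\sum_jw_j^\circ\zeta_n(z_j)=0$, the sequence $\zeta_n$ is bounded.

By continuity of $R$ at $0$, the function $F$ is bounded on a relatively open neighborhood $U\subset\Delta$ of $w^\circ$. Hence the $g_n$ are uniformly bounded on $\Delta_n\cap U$. Choose finitely many points of $U$ whose values determine a polynomial of degree at most two, and approximate them by points of $\Delta_n$. The corresponding evaluation maps converge to an injective linear map, so the coefficients of $g_n$ are bounded.

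Along a subsequence, $g_n\to g$ and $\zeta_n\to\zeta$. Approximating $w\in\Delta$ by lattice points in (5), we obtain
$$g(w)\ge0,\qquad g(w)=0\ \text{ if }Lw=0,\qquad\zeta(Lw)\ge-(\lambda-1)g(w).\tag{6}$$
The second assertion uses continuity at $0$. The third uses $g_n\le F+\zeta_n\circ L\le\lambda g_n+\zeta_n\circ L$.

**Step 5: identification of the limit.** The polynomial $g$ attains its minimum $0$ at the relative interior point $w^\circ$. Thus $v\mapsto g(w^\circ+v)$ is a p.s.d. quadratic form on $T=\{v:\sum_jv_j=0\}$. By (6), it vanishes on $T\cap\ker L$. By Cauchy–Schwarz, it therefore factors through $L$. Since $L(e_j-w^\circ)=z_j$, we obtain a p.s.d. quadratic form $q_J$ on $\operatorname{span}J$ with $g=q_J\circ L$.

Apply (6) at $w=w^\circ+t(e_j-w^\circ)$, divide by $t$, and let $t\downarrow0$. This gives $\zeta(z_j)\ge0$ for all $j$. Because $\sum_jw_j^\circ\zeta(z_j)=0$, we conclude that $\zeta=0$. The limit of (5) at the vertices now gives
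$$q_J(z)\le R(z)\le\lambda q_J(z)\qquad(z\in J).$$

**Step 6: one form on $\mathcal Z$.** Order the finite sets $J$ by inclusion, and fix an ultrafilter containing all tails of this directed set. Let $z=\sum_ic_iy_i$ with $y_i\in\mathcal C$. As soon as $J$ contains the $y_i$,
$$\sqrt{q_J(z)}\le\sum_i|c_i|\sqrt{R(y_i)}.$$
The bilinear forms of the $q_J$ are therefore eventually defined and bounded at each pair of vectors. Their pointwise limit along the ultrafilter is a kernel form satisfying (2). ∎

### B.2 Proof of Theorem 3.5

Subtracting a subgradient at $0$, we may assume $R\ge0$. The averages of two exchangeable ensembles with the same size and pair law have the same covariance. By (4) and Theorem 3.2, it suffices to prove
$$c_-\mathbb ER(Z)\le c_+\mathbb ER(Z')$$
for centered, finitely valued $Z,Z'$ in $\mathcal C$ with the same covariance.

Their supports span the same finite-dimensional space, on which the covariance is nondegenerate. Assume this space is nonzero, and equip it with a Euclidean norm. The convex hull $K$ of the two supports is a polytope with $0$ in its interior.

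Put $R_n(z)=nR(z/\sqrt n)$ on $\sqrt nK$. Let $S_n$ and $S_n'$ be sums of $n$ independent copies of $Z$ and $Z'$, divided by $\sqrt n$. The hypothesis reads
$$c_-\mathbb ER(Z)\le\mathbb ER_n(S_n)\le c_+\mathbb ER(Z),\tag{7}$$
and the same holds for $Z'$.

Choose small open balls around the vertices of a large simplex, so that any selection of one point from each has a convex hull containing the unit ball. By the central limit theorem, for large $n$ the probability that $S_n$ lies in each of these balls is bounded below. By (7), each ball then contains a point where $R_n$ is at most a constant independent of $n$. By convexity, this constant bounds $R_n$ on the unit ball.

Taking $n=\lfloor|z|^{-2}\rfloor$ gives $R(z)=O(|z|^2)$ near $0$. As $R$ is bounded on $K$, there is a constant $c$ with $0\le R_n(z)\le c|z|^2$ on $\sqrt nK$ for all $n$.

The $R_n$ are convex and locally uniformly bounded, so a subsequence converges locally uniformly to a continuous function $R_\infty$. Both $S_n$ and $S_n'$ converge in law to the same Gaussian $G$. Their fourth moments are bounded, so $R_n(S_n)$ and $R_n(S_n')$ are uniformly integrable. Along the subsequence, both expectations tend to $\mathbb ER_\infty(G)$. Thus (7) gives
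$$c_-\mathbb ER(Z)\le\mathbb ER_\infty(G)\le c_+\mathbb ER(Z').\qquad∎$$

### B.3 Proof of Theorem 4.1

We already know that $\Lambda_{n,n-1}\le\Lambda_n\le\kappa$. In case (ii), extend $R$ to $\mathcal Z$ by the same formula. This cannot decrease $\kappa$. It leaves the ambiguities unchanged, because any two ensembles can be scaled into $\mathcal C$ by a common factor. It therefore suffices to treat case (i).

Assume $\lambda=\Lambda_{n,n-1}<\infty$. As in Step 1 of B.1, all variance terms are nonnegative. Take two exchangeable ensembles of any size $N$ with the same pair law. We show that their variance terms satisfy $V\le\lambda V'$. Theorem 3.2 then gives $\kappa\le\lambda$.

Let $z_1,\dots,z_s$ be the values of their members. Let $\alpha,\beta$ be the laws on $\mathbb Z^s$ of the vectors that count how often each value occurs. These laws have equal moments up to degree two. With $Lu=N^{-1}\sum_ju_jz_j$ and $F=R\circ L$, we have
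$$V=\int F\,d\alpha,\qquad V'=\int F\,d\beta,\qquad\int L\,d\alpha=0.$$
All measures below have finite support.

**Step 1: matching higher moments.** For $3\le j\le n-1$, choose a signed measure $\rho_j$ on $\mathbb Z^s$ whose moments of degree $j$ equal those of $\beta-\alpha$, and whose other moments of degree at most $n-1$ vanish. It exists because monomials are linearly independent on $\mathbb Z^s$.

For a positive integer $t$, let $\rho^{(t)}$ be the sum over $j$ of $t^{-j}$ times the image of $\rho_j$ under $u\mapsto tu$. For $n=3$, this sum is empty. The nonnegative measures
$$\alpha_t=\alpha+(\rho^{(t)})^+,\qquad\beta_t=\beta+(\rho^{(t)})^-$$
have equal moments up to degree $n-1$. By the growth assumption,
$$\int(1+|u|+|F(u)|)\,d|\rho^{(t)}|(u)\to0\qquad(t\to\infty).\tag{8}$$

**Step 2: a signed ensemble of size $n$.** The generating Laurent polynomial of $\alpha_t-\beta_t$ has vanishing derivatives of orders $0,\dots,n-1$ at $(1,\dots,1)$. Clearing negative powers and expanding at this point shows that it is a linear combination of terms $x^u\prod_{i=1}^n(x_{h_i}-1)$, with $u\in\mathbb Z^s$. Replace each such term by the measure
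$$(\delta_{u+e_{h_1}}-\delta_u)\otimes(\delta_{e_{h_2}}-\delta_0)\otimes\dots\otimes(\delta_{e_{h_n}}-\delta_0).$$
This gives a signed measure $\omega$ on $(\mathbb Z^s)^n$ whose marginals on any $n-1$ coordinates vanish. Its image under $\pi(u^1,\dots,u^n)=\sum_iu^i$ is $\alpha_t-\beta_t$.

**Step 3: restoring positivity.** Let $\tilde\alpha,\tilde\beta$ be the images of $\alpha_t,\beta_t$ under $u\mapsto(u,0,\dots,0)$. Then $\eta=\omega-\tilde\alpha+\tilde\beta$ has mass zero on each fiber of $\pi$. It is therefore a finite linear combination of differences $\delta_x-\delta_y$ with $x-y\in\ker\pi$.

Let $\gamma_m$ be uniform on a cube of side $m$ in $\ker\pi\cong\mathbb Z^{s(n-1)}$. Under a fixed translation, $\gamma_m$ changes by $O(1/m)$ in total variation. Hence $\eta*\gamma_m\to0$ in total variation, and its support stays within a fixed finite set of fibers. Define the nonnegative measures
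$$\mu=\tilde\alpha*\gamma_m+(\eta*\gamma_m)^+,\qquad\nu=\tilde\beta*\gamma_m+(\eta*\gamma_m)^-.$$
Since $\mu-\nu=\omega*\gamma_m$, they have the same marginals on any $n-1$ coordinates.

Let $t\to\infty$, with $m=m(t)$ sufficiently large. By (8), the common mass of $\mu$ and $\nu$ tends to 1, and
$$\int F\circ\pi\,d\mu\to V,\qquad\int F\circ\pi\,d\nu\to V',\qquad\int\pi\,d\mu=\int\pi\,d\nu\to\int u\,d\alpha.$$
Add to both measures the same atoms at the points $(\pm e_j,0,\dots,0)$, with masses tending to zero, so that the last limit becomes an equality. Then normalize both measures.

Use the members $P_i=nLu^i$, in uniformly random order. We obtain two exchangeable ensembles of size $n$, with mean zero and the same law of any $n-1$ members. Their variance terms tend to $V$ and $V'$. Now (4) gives $V\le\lambda V'$. ∎

### B.4 Proof of Proposition 4.3

Assume $\lambda=\Lambda_3<\infty$, and subtract $\ell$ from $R$. Let $h_d$ be the sum of all monomials of degree $d$ in $x_1,x_2,x_3$. From $\prod_i(1-x_i)\sum_{d\ge0}h_d=1$, comparison of degrees gives, for $N\ge2$,
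$$\prod_{i=1}^3(1-x_i)\sum_{d=0}^{N-2}h_d=\Big[1+(x_1+x_2+x_3)h_{N-1}-h_N\Big]-\Big[h_{N-1}+x_1x_2x_3h_{N-2}\Big].$$
Both brackets have nonnegative coefficients. Evaluating at $(1,1,1)$ shows that both have coefficient sum $\binom{N+1}2+\binom N2=N^2$. Divided by $N^2$, they define two laws for an exponent vector $(j_1,j_2,j_3)\in\{0,\dots,N\}^3$. The left side vanishes when any variable equals 1, so these laws have the same pair marginals.

Let $Z$ be centered and finitely valued in $\mathcal C'$, independent of the exponents. The members $(1-3j_i/N)Z$ lie in $\mathcal C$, and we arrange them in random order. Their average has the following distribution.

- Under the first law, it is $Z$ with probability $N^{-2}$, and $0$ otherwise.
- Under the second law, it is $\pm Z/N$, with a sign independent of $Z$.

Apply (4) in both directions, multiply by $N^2$, and let $N\to\infty$. This gives
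$$0\le\lambda^{-1}\mathbb EH(Z)\le\mathbb ER(Z)\le\lambda\,\mathbb EH(Z).$$
For an exchangeable ensemble in $\mathcal C'$, the quantity $\Phi=\lambda^{-1}\mathbb EH(\bar P)$ depends only on its size and pair law, and $\Phi\le V\le\lambda^2\Phi$. Theorem 3.2, applied on $\mathcal C'$, completes the proof. ∎

### B.5 Proof of Proposition 5.1

Any $\ell$ satisfying (2) is the directional derivative of $R$ at $M$. Write $f(z)=R(M+z)-R(M)-\ell(z)$ for the remainder after this derivative. If $sz,tz\in\mathcal C-M$ are nonzero and $f(tz)>0$, then (2) implies
$$\kappa\ge\frac{f(sz)/s^2}{f(tz)/t^2}.\tag{9}$$

**(a)** With $u=dP/dP_0$, we have $f(P-M)=\int\psi(u)(u-1)^2\,dQ$. The function
$$\psi(u)=\int_0^1\frac{1-t}{(1+t(u-1))^2}\,dt$$
is decreasing. This gives (2) with the stated form and constant.

For the lower bound, partition the outcome space into $K$ sets of $P_0$-measure $1/K$. One of them, say $D$, has $Q(D)\ge1/K$. Let $z$ have $P_0$-density $\mathbf 1_D-\mathbf 1_{D^c}/(K-1)$. For large $K$ and $t\in\{a-1,b-1\}$, we have $M+tz\in\mathcal C$ and
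$$f(tz)/t^2=Q(D)\psi(1+t)+O(K^{-2}).$$
Apply (9) and let $K\to\infty$.

**(b)** Here $f(z)=\log\int e^z\,dP_0-\int z\,dP_0$. Put $\varphi(t)=f(tz)$. Its second and third derivatives are the second and third central moments of $z$ under the distribution proportional to $e^{tz}dP_0$. Hence $|\varphi'''|\le B\varphi''$, and for $t\geq0$,
$$e^{-Bt}\operatorname{Var}_{P_0}(z)\le\varphi''(t)\le e^{Bt}\operatorname{Var}_{P_0}(z).$$
Substituting into $f(z)=\int_0^1(1-t)\varphi''(t)\,dt$ gives (2) with the stated form and constant.

If $P_0(D)=\varepsilon$, then $f(\pm B\mathbf 1_D)=\varepsilon(e^{\pm B}-1\mp B)+O(\varepsilon^2)$. Apply (9) and let $\varepsilon\to0$. ∎

### B.6 Proof of Theorem 5.2

We use Theorem 1.4 of Heinävaara (2023), applied to the functions $t\mapsto t_+^p$. It states that for Hermitian matrices $A,W$ there is a positive measure $\mu$ on $\mathbb R^2$ such that
$$\operatorname{tr}(xA+yW)_+^p=p(p+1)\int(x\alpha+y\beta)_+^p\,d\mu(\alpha,\beta)\qquad(x,y\in\mathbb R,\ p>0).\tag{10}$$
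In particular, $xA+yW\succeq0$ implies $x\alpha+y\beta\ge0$ almost everywhere, as one sees by applying (10) to $(-x,-y)$.

**Step 1: the remainder.** Work in the eigenbasis of $A$, and set
$$v=\mathbb E_P\xi,\qquad X=\mathbb E_P\xi\xi^\top-A,\qquad W=X-vv^\top,\qquad s^2=v^\top A^{-1/2}v.$$
The pair $(v,X)$ is linear in $P-M$, and $A+W$ represents $\Sigma_Q^{1/2}\Sigma_P\Sigma_Q^{1/2}$. On $\mathcal C$, we have $aA\preceq A+W\preceq bA$ and $v^\top A^{-1}v\le\rho^2$.

The term $|m_P-m_Q|^2+\operatorname{tr}\Sigma_P$ is affine in $P$. Removing the constant and linear parts of $R$ therefore leaves
$$f=2\operatorname{tr}A^{1/2}-2\operatorname{tr}(A+W)^{1/2}+\operatorname{tr}(A^{-1/2}X)=s^2+D,$$
where $D=2\operatorname{tr}A^{1/2}-2\operatorname{tr}(A+W)^{1/2}+\operatorname{tr}(A^{-1/2}W)$.

**Step 2: reduction to scalars.** The matrices $A$, $(1-a)A+W$ and $(b-1)A-W$ are p.s.d. Hence $\alpha\ge0$ and $(a-1)\alpha\le\beta\le(b-1)\alpha$ almost everywhere. In particular, $\alpha=0$ forces $\beta=0$.

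Let $\nu$ be the image of $\frac34\sqrt\alpha\,d\mu$, restricted to $\alpha>0$, under $u=1+\beta/\alpha$. By (10) with $p=\frac12$, it is a finite measure on $[a,b]$, and
$$\operatorname{tr}(A+tW)^{1/2}=\int\sqrt{1+t(u-1)}\,d\nu(u)\qquad(0\le t\le1).$$

Now expand $(A+tW)^{1/2}=A^{1/2}+tU_1+t^2U_2+O(t^3)$. Squaring gives
$$(U_1)_{ij}=\frac{W_{ij}}{\sigma_i+\sigma_j},\qquad2\sigma_i(U_2)_{ii}=-\sum_j(U_1)_{ij}^2.$$
Thus $\operatorname{tr}U_1=\frac12\operatorname{tr}(A^{-1/2}W)$ and $\operatorname{tr}U_2=-\frac12H(W)$, where
$$H(W)=\sum_{i,j}\frac{W_{ij}^2}{2\sigma_i\sigma_j(\sigma_i+\sigma_j)}.$$
Comparing the two expansions at $t=0$, and evaluating at $t=1$, gives
$$H(W)=\frac14\int(u-1)^2\,d\nu,\qquad D=\int(\sqrt u-1)^2\,d\nu=\int\frac{(u-1)^2}{(1+\sqrt u)^2}\,d\nu.$$
Since $a<1<b$, it follows that
$$\frac4{(1+\sqrt b)^2}\big(s^2+H(W)\big)\le f\le\frac4{(1+\sqrt a)^2}\big(s^2+H(W)\big).\tag{11}$$

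**Step 3: shifts of the mean.** The inequality $1/(\sigma_i+\sigma_j)\le\frac14(1/\sigma_i+1/\sigma_j)$ gives
$$H(vv^\top)\le\frac14\Big(\sum_i\frac{v_i^2}{\sigma_i^2}\Big)\Big(\sum_j\frac{v_j^2}{\sigma_j}\Big)\le\frac{\rho^2s^2}4.$$
Put $G(t)=s^2+H(X-tvv^\top)$. By Cauchy–Schwarz,
$$|G'(t)|\le\rho s\sqrt{H(X-tvv^\top)}\le\frac\rho2G(t).$$
Hence $e^{-\rho/2}G(0)\le G(1)\le e^{\rho/2}G(0)$. We have $G(1)=s^2+H(W)$, and the stated kernel satisfies
$$\|P-M\|_k^2=\frac{4e^{-\rho/2}}{(1+\sqrt b)^2}\,G(0).$$
Together with (11), this proves (2) with $\lambda=e^\rho(1+\sqrt b)^2/(1+\sqrt a)^2$.

**Step 4: the lower bound.** Take $m_P=0$ and $\Sigma_P=u\Sigma_M$ with $u\in[a,b]$. On this segment, $f=(\sqrt u-1)^2\operatorname{tr}A^{1/2}$. Applying (9) to its two endpoints gives $\kappa\ge(1+\sqrt b)^2/(1+\sqrt a)^2$. ∎
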